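\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Three Confidence Regimes for Quantile Best-Arm Identification under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally private procedures for choosing the arm with the largest quantile locate the quantiles first and compare them afterwards. We study when the cost of locating them is unavoidable. Consider $K$ arms on $B$ ordered values, a privacy level $\eps\le1$, a small tolerance $\Delta$ on the quantile level, and an error probability $\delta\le1/4$. The minimax expected number of users is
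\[
\frac1{\eps^2\Delta^2}\Bigl[K\log(1/\delta)+\min\bigl\{\log B,\ K^{1/3}\log^{2/3}(1/\delta)\log^{2/3}B\bigr\}\Bigr],
\]
up to constants when $K\log^2(1/\delta)\ge\log B$, and up to a power of $\log\log B$ otherwise. The upper bound uses one bit per user, and the lower bound holds for fully interactive protocols. With few arms, moderate confidence and a large domain, selection is cheaper than estimating a single quantile. This advantage is gone once $K\log^2(1/\delta)$ reaches $\log B$. The complexity then stays on a plateau until $K\log(1/\delta)$ reaches $\log B$. We derive corresponding bounds for finite-sample anytime-valid A/B tests and for Lipschitz densities on an interval.
\end{abstract}

\noindent\textbf{Keywords:} anytime-valid inference, best-arm identification, local differential privacy, minimax lower bounds, quantiles

\section{Introduction}

Many experiments on sensitive data end in a choice, such as which system has the better tail latency or which group has the higher median salary. Without privacy, a nearly best quantile among $K$ arms can be found with a number of observations that does not depend on the range of the data \citep{howard2022}. Under local differential privacy (LDP), \citet{cai2026} address best-arm identification and A/B testing by building a confidence sequence for each arm from randomized answers to threshold questions. Their guarantee is asymptotic validity with eventual stopping. It leaves open how many users these decisions require, and whether estimating each quantile is the right way to reach them.

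The first difficulty is that the range matters under LDP. On $B$ ordered values, a sequentially interactive protocol needs order $\log B/(\eps\Delta)^2$ users to locate one quantile within $\Delta$ in level \citep{aamand2025}. A selection rule, however, outputs only an index, so the information argument behind that bound does not apply. A second difficulty is the error probability $\delta$. Anytime-valid procedures are assembled from decisions with small errors. One therefore has to know how $\log(1/\delta)$ interacts with $\log B$.

Work on locally private quantiles has concentrated on estimation, including online intervals \citep{liu2023}, growing families of quantiles \citep{liuhu2026}, and minimax risks for distribution and quantile functions \citep{liuchanghu2026}. Rank statistics are studied by \citet{bell2020} and \citet{ghazi2023}. For quantile bandits, \citet{nikolakakis2021} treat central privacy. The closest work is that of \citet{lau2025} on non-private one-bit threshold feedback. Their upper bound pays a logarithm of the range for every arm, and their lower bound shows that threshold questions must pay it at least once. Likewise, private noisy binary search on each arm uses order $K\log(KB/\delta)/(\eps\Delta)^2$ users, whereas the classical argument of \citet{mannor2004} gives only the lower bound $K\log(1/\delta)/(\eps\Delta)^2$.

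We close this gap for $\eps\le1$, $\delta\le1/4$ and small $\Delta$, apart from a power of $\log\log B$ in one regime. Write $L=\log_2B$ and $\lambda=\log(1/\delta)$, and count users in multiples of $(\eps\Delta)^{-2}$. Our results are the following.
\begin{enumerate}
\item Threshold protocols have complexity of exact order $K\lambda+L$.
\item When $K\lambda^2<L$, a one-bit protocol that does not locate the quantiles achieves $(K\lambda^2L^2)^{1/3}$, up to a power of $\log L$.
\item No fully interactive protocol improves this rate by more than a factor of order $\log^{1/3}L$. When $K\lambda^2\ge L$, none improves on threshold protocols by more than a constant.
\item The bounds transfer to anytime-valid A/B tests with an unknown effect size, and to Lipschitz densities on $[0,1]$.
\end{enumerate}

Section~\ref{sec:method} sets up the problem and describes the protocol. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:applications} applies them, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

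\section{Methodology}\label{sec:method}

\subsection{Privacy and Quantile Selection}

Arm $j\in[K]$ has an unlimited pool of users with independent values from a law $P_j$ on $\mathcal X=\{0,\ldots,B-1\}$, where $B=2^L$. Let $F_j$ be its distribution function and $Q_j(t)=\inf\{x:F_j(x)\ge t\}$. Fix $\tau\in(0,1)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Locally Private Protocol]
At each step the analyst uses the public transcript to choose a user, who may have spoken before. The user publishes a message that depends on the transcript, their value and their private randomness. Public coins are part of the transcript, alphabets are countable, and each user speaks finitely often. The protocol is $\eps$-LDP if changing one user's value changes the probability of each finite transcript by a factor of at most $e^\eps$.
\end{definition}

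This is the fully interactive model \citep{joseph2019}. Put $r=\tanh(\eps/2)$, so that $r\asymp\eps$ and $r\le1/2$ for $\eps\le1$. A \emph{threshold protocol} contacts each user once. It receives a bit with mean $(1-r)/2+r\ind(X\le y)$, where $y$ is chosen from the transcript. This is the mechanism of \citet{liu2023} and \citet{cai2026}.

\begin{definition}[Approximate Optimality]
Arm $k$ is $\Delta$-optimal if $Q_k(\tau+\Delta)\ge\max_jQ_j(\tau-\Delta)$.
\end{definition}

We follow \citet{howard2022} in placing the tolerance on the level. Unlike a tolerance on the value, it permits uniform guarantees without a lower bound on the density. Consider $\eps$-LDP protocols that return a $\Delta$-optimal arm with probability at least $1-\delta$ on every instance. Let $n^\star$ be the infimum, over these protocols, of the worst-case expected number of users contacted. Define $n^\star_{\rm thr}$ in the same way for threshold protocols.

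\subsection{One-Bit Histograms}

Our protocol uses a random-sign frequency oracle in the style of \citet{bassily2015}. Let $g:\mathcal X\to\mathcal Y\cup\{\perp\}$ be public, with $\mathcal Y$ finite. Each of $n$ new users receives fresh uniform signs $(\sigma_y)_{y\in\mathcal Y}$. The user releases one sign $Y$ with mean $r\sigma_{g(X)}$, where $\sigma_\perp=0$. This report is $\eps$-LDP. Let $\widehat p_y$ be the average of $\sigma_yY/r$.

Given $X$, the signs $\sigma_yY$ are independent with means $r\ind\{g(X)=y\}$. By Hoeffding's lemma, the sum of $\widehat p_y$ over $A\subset\mathcal Y$ is sub-Gaussian with variance proxy $2|A|/(nr^2)$. Hence, with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:hist}
\Bigl|\sum_{y\in A}\widehat p_y-\Pp\{g(X)\in A\}\Bigr|\le2\sqrt{\frac{|A|(a+1)}{nr^2}}.
\end{equation}

\subsection{Comparing Quantiles without Locating Them}

A \emph{node} of depth $i$ is the set of values with a given $i$-bit prefix. It is an interval $v=[v^-,v^+)$. We give each node a short random public label, as in hashing protocols for comparing two integers \citep{nisan1993}. Once the depth and label of a node are announced, users can tell whether they lie in it, although the analyst does not know where it is. Its members can then \emph{read out} any part of their common prefix through \eqref{eq:hist}.

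A label does not tell a user outside the node on which side they lie. Algorithm~\ref{alg:window} recovers this information in aggregate, for all arms together, while reading only a fraction of the prefix.

\begin{algorithm}[htbp]
\caption{Mass to the Left of a Node}\label{alg:window}
\begin{algorithmic}[1]
\Statex \textbf{Input:} nodes $z\subset u$ that users can recognize, window length $s$, marking level $\beta$, sampling rate $\rho$
\State Split the bit positions between the depths of $u$ and $z$ into windows of length $s$ (the last may be shorter).
\State Read the label of the ancestor of $z$ at the end of each window.
\State For each arm, estimate the histogram of the window in which a value in $u\setminus z$ first differs from the prefix of $z$.
\State Mark each window whose estimate is at least $\beta/2$ for some arm. Sample each other window independently with probability $\rho$.
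\State Read the bits of $z$ in all marked and sampled windows.
\State For each arm $j$, estimate the masses $A_j$ and $A_j'$ that branch to the left in marked and in sampled windows.
\Statex \textbf{Output:} $\widehat A_j+\widehat A_j'/\rho$ as the mass of $[u^-,z^-)$ under arm $j$
\end{algorithmic}
\end{algorithm}

The rate can be anticipated by measuring mass in multiples of $\Delta$ and taking $u$ to have mass of order one. Reading the sampled windows costs about $\rho L$. Sampling is reliable at error $e^{-\lambda}$ only for windows lighter than $\rho/\lambda$, and finding the heavier ones costs about $(\lambda/\rho)^2$ per arm. The sum $\rho L+K\lambda^2/\rho^2$ is minimized when $\rho^3\asymp K\lambda^2/L$.

\section{Minimax Sample Complexity}\label{sec:theory}

We use the following conditions.
\begin{description}
\item[(A1)] $K\ge2$, $L\ge1$, $0<\eps\le1$ and $0<\delta\le1/4$.
\item[(A2)] $0<\Delta\le10^{-3}\min(\tau,1-\tau)$.
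\end{description}
No condition is placed on the arms. Put $\xi=\min(1,K\lambda^2/L)$ and
\[
\Psi_-(K,\lambda,L)=K\lambda+L\Bigl\{\frac{\xi}{\log(e/\xi)}\Bigr\}^{1/3},\qquad
\Psi_+(K,\lambda,L)=K\lambda+L\min\{1,\xi^{1/3}\log^9(eL)\}.
\]

\begin{theorem}[General Protocols]\label{thm:main}
Under (A1)--(A2),
\[
c\,\Psi_-(K,\lambda,L)\le\eps^2\Delta^2n^\star\le C\,\Psi_+(K,\lambda,L).
\]
The upper bound holds for all $0<\Delta<\min(\tau,1-\tau)$ and is attained with one bit from each user.
\end{theorem}

\begin{theorem}[Threshold Protocols]\label{thm:thr}
Under (A1)--(A2),
\[
c(K\lambda+L)\le\eps^2\Delta^2n^\star_{\rm thr}\le C(K\lambda+L).
\]
\end{theorem}

Both $\Psi_-$ and $\Psi_+$ are within a factor $\log^9(eL)$ of $K\lambda+L\xi^{1/3}$, and they coincide when $\xi=1$. There are thus three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Confidence & $\eps^2\Delta^2n^\star$ & Determined up to\\
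\midrule
$\lambda<\sqrt{L/K}$ & $K^{1/3}\lambda^{2/3}L^{2/3}$ & a power of $\log L$\\
$\sqrt{L/K}\le\lambda\le L/K$ & $L$ & constants\\
$\lambda>L/K$ & $K\lambda$ & constants\\
\bottomrule
\end{tabular}
\end{center}
If $K\lambda^2\le L^{1-a}$ for a fixed $a>0$, selection is cheaper by a power of $L$ than any threshold protocol, and than the estimation bound of \citet{aamand2025}. The advantage disappears much earlier than the term $K\lambda$ would suggest. For two arms, error $\exp(-\sqrt{\log B})$ already costs as many users, up to a constant, as error $1/B$.

The lower bound hides the difference between the arms at a few random digits of an unknown point. A protocol may learn some digits of that point, and it may learn something about which digits matter. We show that it cannot use the second kind of knowledge to direct the first (Proposition~\ref{prop:kl}). The perturbation is modeled on the dyadic shift of \citet{petermichl2000}. Its signs are controlled by a sequential balancing argument in the spirit of \citet{alweiss2021}.

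\section{Sequential Applications}\label{sec:applications}

\subsection{Anytime-Valid Quantile A/B Testing}

Consider $H_0:Q_2(\tau)\le Q_1(\tau)$. A sequential test stops only to reject. It has level $\alpha$ if its probability of ever rejecting is at most $\alpha$ for every pair of laws on $\mathcal X$ in $H_0$. A pair has \emph{gap} $\Delta$ if $Q_2(\tau-\Delta)>Q_1(\tau+\Delta)$.

\begin{corollary}[Expected Stopping Time]\label{cor:ab}
Let $\eps\le1$ and $\alpha\le1/4$. There is one $\eps$-LDP sequential test of level $\alpha$ that, for every $\Delta$ satisfying (A2) and every pair with gap $\Delta$, uses on average at most
\[
C(\eps\Delta)^{-2}\,\Psi_+\bigl(2,\ \log(1/\alpha)+\log\log(1/\Delta),\ L\bigr)
\]
users. Conversely, for every such $\Delta$, each $\eps$-LDP sequential test of level $\alpha$ uses on average at least $c(\eps\Delta)^{-2}\Psi_-(2,\log(1/\alpha),L)$ users on some pair with gap $\Delta$.
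\end{corollary}

The level holds in finite samples, with no monitoring delay or variance estimate. The three regimes reappear as functions of $\alpha$.

\subsection{Arms with Smooth Densities}

The logarithmic cost also occurs for continuous data. Let $\mathcal F_M$ be the class of positive densities on $[0,1]$ that are bounded by $M$ and $M$-Lipschitz there. These are the counterparts on an interval of the regularity conditions of \citet{cai2026}.

\begin{corollary}[Lipschitz Densities]\label{cor:smooth}
Fix $M$ larger than a suitable absolute constant. Under (A1)--(A2), the two bounds of Theorem~\ref{thm:main} hold for arms in $\mathcal F_M$, with $L=\log_2(1/\Delta)$ and constants depending on $M$.
\end{corollary}

For fixed $K$ and $\delta$, the minimax number of users is therefore $(\eps\Delta)^{-2}\{\log(1/\Delta)\}^{2/3+o(1)}$ as $\Delta\to0$. The parametric rate suggested by pointwise asymptotics does not hold uniformly over this class.

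\section{Concluding Remarks}\label{sec:conclusion}

Under local privacy with $\eps\le1$, the ratio $K\log^2(1/\delta)/\log B$ governs whether a quantile decision costs as much as locating a quantile. When the ratio is at least one, threshold responses are minimax optimal up to constants, provided that the arms share the search. When it is polynomially small in $\log B$, they are not.

Our bounds in the first regime differ by a power of $\log\log B$, and we do not know the exact order there. The protocol for that regime establishes a rate, and its overhead is too large for ordinary domain sizes. Instance-dependent bounds and the case $\eps>1$ are not treated.

\appendix

\section{The Upper Bound for Threshold Protocols}\label{app:thr}

We use noisy binary search \citep{karp2007} in the following form, which follows from \citet{gretta2024}. Coins have unknown head probabilities $p_1\le\cdots\le p_{n-1}$, and we put $p_0=0$ and $p_n=1$. For $p\in[1/4,3/4]$ and $a\le1/10$, $O(a^{-2}\log(n/\delta'))$ flips find, with probability at least $1-\delta'$, an index $i$ with $p_{i-1}<p+a$ and $p_i>p-a$. Threshold responses are such coins, with head probabilities $(1-r)/2+rF_j(y)$.

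\begin{lemma}\label{lem:few}
Let $0<\eta<\min(t,1-t)$. For $k\ge2$ arms, a threshold protocol with $O(\{L+k^2\log(k/\delta')\}/(r\eta)^2)$ users returns, with probability at least $1-\delta'$, an arm $p$ and a point $x$ with $\max_jQ_j(t-\eta)\le x\le Q_p(t+\eta)$.
\end{lemma}

\begin{proof}
Divide the bits into at most $k$ consecutive groups of at most $\lceil L/k\rceil$ bits. Maintain a node $I$ and a leader $p$ such that $Q_p(t+\eta)\ge\min I$ and $Q_j(t-\eta)\le\max I$ for all $j$. Initially $I=\mathcal X$.

The next group of bits splits $I$ into $I_1<\cdots<I_n$. Noisy binary search on the leader finds an index $i$ such that $F_p(\min I_i-1)<t+\eta/3$ unless $i=1$, and $F_p(\max I_i)>t-\eta/3$ unless $i=n$. If $i=n$, move to $I_i$. Otherwise estimate every $F_j(\max I_i)$ within $\eta/3$, and move to $I_i$ if all estimates are at least $t-2\eta/3$. If the estimate for arm $j$ is smaller, then
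\[
Q_j(t-\eta/3)>\max I_i\ge Q_p(t-\eta/3),
\]
and we keep $I$ and make $j$ the leader.

Each case preserves the invariant, and no arm becomes leader twice. So $I$ is a single point after at most $2k$ steps, which we impose as a cap. Give each search and each estimate error probability $\delta'/(4k^2)$.
\end{proof}

For $K$ arms we use elimination with shrinking tolerances, as in \citet{evendar2002}. Put
\[
k=\lceil12K^{1/3}\rceil,\quad \eta_i=\frac{\Delta}{4i^2},\quad \delta_i=\frac{\delta}{4i^2},\quad \tau_0=\tau-\Delta,\quad\tau_i=\tau_{i-1}+4\eta_i<\tau+\Delta.
\]
Start with $S_0=[K]$. In round $i$, draw $k$ arms uniformly with replacement from $S_{i-1}$. Apply Lemma~\ref{lem:few} to them with $t=\tau_{i-1}+3\eta_i$, $\eta=\eta_i$ and $\delta'=\delta_i/k$. For each $j\in S_{i-1}\setminus\{p\}$, estimate $F_j(x)$ within $\eta_i$ up to $\lceil\log_2k\rceil$ times, the $a$th time with error probability $2^{-a}\delta_i$. Drop $j$ at the first estimate that is at least $t-2\eta_i$. The remaining arms, including $p$, form $S_i$. Stop when one arm remains.

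Let $j$ maximize $Q_j(\tau_{i-1})$ over $S_{i-1}$. If no step errs, then either $Q_j(\tau_{i-1})\le x\le Q_p(\tau_i)$, or $F_j(x)<t-3\eta_i$ and $j$ survives. Thus $\max_{S_i}Q_j(\tau_i)\ge\max_{S_{i-1}}Q_j(\tau_{i-1})$ except with probability $2\delta_i$. The last arm is $\Delta$-optimal with probability at least $1-\delta$.

Call $j$ low if $F_j(x)\ge t-\eta_i$. When the lemma succeeds, an arm that is not low has a larger $(t-\eta_i)$-quantile than all $k$ sampled arms. Counting failures of the lemma, the expected fraction of arms that are not low is at most $2/k$. A low arm survives each estimate with probability at most $1/2$. A round that takes place therefore uses $O(i^4\{L+K\log(1/\delta_i)\}/(r\Delta)^2)$ users on average, and
\[
\E(|S_i|-1\mid S_{i-1})\le3|S_{i-1}|/k\le(6/k)(|S_{i-1}|-1).
\]
Round $i+1$ takes place with probability at most $K(6/k)^i$, which is at most $2^{-i}$ for $i\ge3$. Summing proves the upper bound of Theorem~\ref{thm:thr} for every $\Delta<\min(\tau,1-\tau)$.

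\section{The Upper Bound for General Protocols}\label{app:upper}

Put $\ell=\lambda+5\log L$. If $K\ell^2>L$, or if $L$ is below an absolute constant, then $\Psi_+\ge c(K\lambda+L)$ and Appendix~\ref{app:thr} suffices. Assume that $K\ell^2\le L$ and that $L$ is large. Set $s=\lceil(\ell L/K)^{1/3}\rceil$ and $T=Ks^2$. Then
\[
\ell\le s\le L,\qquad \ell L/s\le T\le4(K\ell^2L^2)^{1/3}\le4L.
\]
We measure mass in units of $\eta=\Delta/(20C_1\log^2L)$, where $C_1\ge1$ is the absolute constant of Section~\ref{app:descent}. A \emph{cost} of $t$ means $t/(r\eta)^2$ users. By \eqref{eq:hist}, each of the following operations fails with probability at most $e^{-\ell}$.
\begin{itemize}
\item \emph{Weighing.} The mass of a set that users can recognize is estimated within $a$ at cost $O(\ell/a^2)$.
\item \emph{Reading.} Suppose that a recognizable node has mass at least $h/3$ under a known mixture of arms. Any $b$-bit function of its prefix is found at cost $O((b+\ell)/h^2)$, by estimating all $2^b$ frequencies among its members within $h/10$.
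\end{itemize}
Masses are at most $1/\eta$, so rounding sample sizes up changes only constants. There will be at most $L^3$ events of failure probability $O(e^{-\ell})$, and their union has probability at most $\delta$. We analyze the run on which none occurs, and abort any run that exceeds the resulting budget.

\subsection{Clipping and the stopping rule}

Binary searches for the levels $\tau\pm2L\Delta$, with probabilities estimated within $L\Delta$, give points $a_j\le Q_j(\tau-\Delta)$ and $b_j\ge Q_j(\tau+\Delta)$ with $P_j(a_j<X<b_j)\le6L\Delta$. They use $O(K\ell/(r\Delta)^2)$ users. If $L\Delta\ge1$, simply take $a_j=0$ and $b_j=B-1$. From now on users of arm $j$ clip their values to $[a_j,b_j]$. This preserves the quantiles at all levels in $[\tau-\Delta,\tau+\Delta]$.

Let $G_j(y)=P_j(X<y)$ and $q=\max_jQ_j(\tau)$. Then $q\ge y$ if and only if $\min_jG_j(y)<\tau$. To \emph{test} a boundary $y$ is to obtain estimates $\widehat G_j(y)$ within $\Delta/4$ for all arms. The analyst need not know the number $y$.

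If $|\min_j\widehat G_j(y)-\tau|\le\Delta/2$, we halt and return a minimizer $k$. This is correct because $Q_k(\tau+\Delta)\ge y>Q_j(\tau-\Delta)$ for all $j$. Otherwise the test decides correctly whether $q\ge y$.

Suppose that both endpoints of a node $u\ni q$ have been tested without halting. The minimizer $k$ at $u^-$ then satisfies
\begin{equation}\label{eq:straddle}
G_k(u^-)<\tau-\Delta/4,\qquad G_k(u^+)>\tau+\Delta/4.
\end{equation}
If $u$ is a single point, then $Q_k(\tau)=q$ and we return $k$.

Partition $\mathcal X$ into $O(KL)$ nodes so that each $a_j$ and $b_j$ is a node by itself. Bisection finds the part $u_0$ containing $q$ with $O(\log L)$ tests, each made by weighing within one unit. If we have not finished, $u_0$ contains no clipping point. Let $\mu_j$ be $P_j/\eta$ restricted to $u_0$. Its total mass is at most $6L\Delta/\eta\le L^2$. In all later histograms, values outside $u_0$ are mapped to $\perp$.

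\subsection{Labels}

Give each node an independent uniform label of $\lceil10\ell\rceil$ bits, so that two labels agree with probability at most $e^{-6\ell}$. Call $v\subset u_0$ \emph{heavy} if $\mu_j(v)\ge1/2$ for some $j$. There are at most $L^5$ heavy nodes. Let $E$ be the union of all nodes that share their depth and label with a different heavy node. Since $e^\ell\ge L^5$, the expectation of $\sum_j\mu_j(E)$ is at most $L^8e^{-6\ell}\le e^{-4\ell}$. So this sum is at most $e^{-3\ell}$, except with probability $e^{-\ell}$.

Suppose that non-heavy nodes of one depth and label have total $\mu_j$-mass above one. The sum of $\mu_j(v)\mu_j(v')$ over ordered colliding pairs then exceeds $1/2$. Summed over arms and depths, its expectation is at most $K(L+1)L^4e^{-6\ell}$. We may therefore exclude this event too.

We analyze the protocol as if values in $E$ were also mapped to $\perp$, and from now on $\mu_j$ omits $E$. The conditional mean of each report lies in $[-1/2,1/2]$ and changes by at most $r\eta e^{-3\ell}$. The budget will be below $L^2$. By the chain rule and Pinsker's inequality, the law of the transcript changes by at most $e^{-\ell}$ in total variation. Masses change by less than one unit.

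In this idealized protocol, users recognize a heavy node exactly from its depth and label. They also recognize its children. Moreover, any class of values with a common label at a given depth, and with mass above one under some arm, is a single heavy node.

\subsection{Analysis of Algorithm~\ref{alg:window}}

\begin{lemma}\label{lem:window}
Let $z\subset u$ be recognizable and $h\ge100$. Suppose that $\mu_j(u)\le h$ for every $j$, and that $z$ has mass at least $h/3$ under a known mixture of arms. At cost $O(T\log L)$, all the masses $\mu_j([u^-,z^-))$ can be estimated within one, with failure probability $O(Ke^{-\ell})$.
\end{lemma}

\begin{proof}
Set $\rho=h^2\ell/s$. If $\rho\ge1$, read the whole prefix of $z$ at cost $O(L/h^2)=O(T)$ and weigh the interval directly. Otherwise run Algorithm~\ref{alg:window} with $\beta=h/(20s)$. There are at most $\lceil L/s\rceil$ windows, so line 2 costs $O(\ell L/s)=O(T)$. The ancestors of $z$ in $u$ are heavy. Each user in $u\setminus z$ therefore knows the window in which their value branches off.

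Fix an arm, and let $p_i$ be its mass branching in window $i$. In line 3 spend $Cs^2\log L$ on this arm. Apply \eqref{eq:hist} with $a=\ell+2|A|\log L$ and take a union bound. For large $C$, all sets $A$ of windows satisfy
\[
|\widehat p(A)-p(A)|\le\frac{|A|+\ell}{80s}\le\frac{\beta|A|}4+\frac\rho{20},
\]
except with probability $e^{-\ell}$. For the set $A$ of windows marked by this arm, we get $\beta|A|/4\le h+1$, so $|A|=O(s)$. For the set $H$ of unmarked windows with $p_i>\beta$, we get
\[
p(H)\le\tfrac34\beta|H|+\rho/20\le\tfrac34p(H)+\rho/20,\qquad\text{so}\qquad p(H)\le\rho/5.
\]

By a Chernoff bound, at most $2\rho\lceil L/s\rceil+\ell$ windows are sampled, except with probability $e^{-\ell}$. Line 5 thus reads $O(Ks^2+\rho L)$ bits, at cost $O(T+\rho L/h^2)=O(T)$. In line 6 we weigh within $\rho/10$, at total cost $O(K\ell/\rho^2)=O(T)$.

The weighing contributes at most $1/5$ to the error. The windows in $H$ contribute at most $p(H)/\rho\le1/5$. The other unmarked windows contribute independent centered terms. These are bounded by $\beta/\rho=1/(20h\ell)$, and their total variance is at most $h\beta/\rho=1/(20\ell)$. By Bernstein's inequality their sum exceeds $1/2$ in absolute value with probability at most $e^{-\ell}$.
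\end{proof}

\subsection{Descent to the largest quantile}\label{app:descent}

We maintain a recognizable node $u\ni q$ with tested endpoints, a number $h$, and a set $J$ of arms. The invariant is that $\mu_j(u)\le h$ for all $j$, and $\mu_j(u)\le0.91h$ for $j\notin J$. Initially $u=u_0$, $h=L^2$ and $J=[K]$. By \eqref{eq:straddle}, $h\ge\Delta/(2\eta)-1\ge100$ throughout. A phase has three steps.

\emph{Step 1.} Weigh $u$ within one under each arm in $J$, and remove from $J$ the arms with estimates below $0.9h$. If $J$ becomes empty, replace $h$ by $0.91h$, reset $J=[K]$, and start a new phase. Otherwise let $\nu$ be the average of $\mu_j$ over $J$. Every arm in $J$ has $\mu_j(u)\ge0.89h$.

\emph{Step 2.} At any depth, the $\nu$-masses of all labels within $u$ can be estimated within one at cost $O(\ell)$. Call the depth occupied if some estimate is at least $h/2$. The depth of $u$ is occupied, and we declare $L+1$ unoccupied. Bisection finds an occupied depth followed by an unoccupied one. This gives the label of a node $v\subset u$ with $\nu(v)\ge0.49h$ whose children, if any, have $\nu$-mass at most $0.51h$.

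\emph{Step 3.} Let $z$ lie on the path from $u$ to $v$. Read its label from $v$, apply Lemma~\ref{lem:window}, and weigh its children (or $z$ itself, if it is a point) within one under each arm. Add the results to the stored estimates at $u^-$. This tests the endpoints of $z$ and the boundary between its children, with at most three more units of error than at $u^-$. By bisection, find the deepest $z$ on the path that contains $q$. If it is a point, we finish. Otherwise replace $u$ by the child of $z$ that contains $q$.

The new node is a child of $v$ or is disjoint from $v$, so its $\nu$-mass is at most $0.51h$. The next Step 1 therefore retains at most a fraction $0.51/0.89<0.6$ of $J$. Each value of $h$ lasts $O(\log K)$ phases, and $h$ takes $O(\log L)$ values. So there are at most $C_1\log^2L$ phases for an absolute constant $C_1$. Inductively, every test has error at most $(2+3C_1\log^2L)\eta\le\Delta/4$, as required.

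Lemma~\ref{lem:window} is used $O(\log^3L)$ times, so the total cost is $O(T\log^4L)$, which is below $L^2$. The number of users is $O(T\log^8L/(r\Delta)^2)$. Since $\ell\le C\lambda\log L$, this proves the upper bound of Theorem~\ref{thm:main}.

\section{The Lower Bounds}\label{app:lower}

\subsection{Likelihood ratios}

Write $P(\phi)=\int\phi\,dP$. The next lemma rests on the product form of interactive transcripts, which is also used by \citet{barnes2020}.

\begin{lemma}\label{lem:lr}
Consider an $\eps$-LDP protocol on finitely many users, with $\eps\le1$. Its transcript determines functions $\phi_t:\mathcal X\to[0,1]$, equal to zero for users not contacted, with the following property. If the laws $P_t$ of the independent users are replaced by $P_t'$, the likelihood ratio of the transcript is
\[
\Lambda=\prod_t(1+u_t),\qquad u_t=\frac{(e^\eps-1)(P'_t-P_t)(\phi_t)}{1+(e^\eps-1)P_t(\phi_t)},\qquad |u_t|\le2\eps|(P'_t-P_t)(\phi_t)|.
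\]
Suppose that each law changes by at most $g$ in total variation, and that at most $n$ users with changed laws are ever contacted. Then, under the original laws, $\E\Lambda^p\le\exp(8p^2n\eps^2g^2)$ for all $p\ge2$.
\end{lemma}

\begin{proof}
Given the values, a transcript has probability $q_0\prod_tq_t(x_t)$, where $q_t=1$ for users not contacted. For a possible transcript, privacy gives $q_t(x)\le e^\eps q_t(x')$. So $q_t$ is proportional to $1+(e^\eps-1)\phi_t$ for some $\phi_t$ with values in $[0,1]$. Integrating gives the formula.

The transcript probabilities sum to one for every vector of values. Integrate this identity against the signed measures $P_t+p(P_t'-P_t)$, each of mass one, to get $\E\prod_t(1+pu_t)=1$. If $2p\eps g\le1/2$, use $(1+u_t)^p\le e^{pu_t}\le(1+pu_t)e^{p^2u_t^2}$. Otherwise use $(1+u_t)^p\le e^{2p\eps g}\le e^{8p^2\eps^2g^2}$.
\end{proof}

\subsection{The hard instances}

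Let $e_-$ and $e_+$ be the point masses at $0$ and $B-1$, and put
\[
\gamma=400\Delta,\qquad P_*=(\tau+3\Delta)e_-+(1-\tau-3\Delta)e_+,\qquad V_*=(e_-+e_+)/2.
\]
For $L\ge3$ let $d=\lfloor(L-1)/2\rfloor\ge L/4$. Identify the points $1,\ldots,4^d$ with $\{0,1,2,3\}^d$ in lexicographic order. Define two functions of a digit by their lists of values,
\[
\chi=(-1,-1,1,1),\qquad\psi=(1,-1,-1,1).
\]
For a string $m$, let $V_i$ be uniform on the strings that begin with $m_{<i}=(m_1,\ldots,m_{i-1})$. Let $D_i(dx)=\chi(m_i)\psi(x_i)V_i(dx)$. For $S\subset[d]$ of size $s$ and $\theta\in[-1,1]^S$, define
\[
P_{m,S,\theta}=P_*+\frac\gamma s\sum_{i\in S}(V_i-V_*+\theta_iD_i).
\]
By (A2), $\gamma\le0.4\min(\tau,1-\tau)$. So this is a probability law, and it is within $\gamma$ of $P_*$ in total variation. Below, $m$ and $S$ are independent and uniform. \emph{Random signs} are independent $\theta_i\in\{-1,1\}$ with mean $1/2$.

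Put $w_i=V_i(x\le m)$, with $w_{d+1}=1$, and $t_i=-D_i(x\le m)$. Then $w_i=(m_i+w_{i+1})/4$. Checking the four digits shows that $t_i=w_{i+1}/4$ for even $m_i$, and $t_i=(1-w_{i+1})/4$ for odd $m_i$. Call $(m,S)$ \emph{good} if
\[
\Bigl|\frac1s\sum_{i\in S}(w_i-\tfrac12)\Bigr|\le\frac1{400}\qquad\text{and}\qquad\frac1s\sum_{i\in S}t_i\ge\frac1{10}.
\]
Since $\E(t_i\mid m_{>i})=1/8$, the variables $t_i-1/8$ are orthogonal. The sum $\sum_{S}(w_i-1/2)$ has mean in $[0,1/6]$. It is affine in the digits, with nonnegative coefficients that are at most $1/3$ and total at most $s/3$. By Chebyshev's inequality, $(m,S)$ is good with probability at least $1-C/s$.

For a good pair and random signs, Hoeffding's inequality gives $\sum_S\theta_it_i\ge s/50$ with probability at least $1-e^{-cs}$. Hence
\begin{equation}\label{eq:sep}
P_{m,S,0}(x\le m)\ge\tau+2\Delta,\qquad
\Pp_\theta\bigl\{P_{m,S,\theta}(x\le m)\le\tau-4\Delta\bigr\}\ge1-e^{-cs}.
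\end{equation}

For $\phi:\mathcal X\to[0,1]$, put $c_i(\phi)=\int\phi(x)\psi(x_i)V_i(dx)$. This depends on $m$ only through $m_{<i}$, and $D_i(\phi)=\chi(m_i)c_i(\phi)$. We need the John--Nirenberg type bound
\begin{equation}\label{eq:jn}
\E_m\exp\Bigl\{2\sum_{i=1}^dc_i(\phi)^2\Bigr\}\le2.
\end{equation}
To prove it, let $M_i=\E\{\phi(m)\mid m_{\le i}\}$. Then $c_i=\E\{(M_i-M_{i-1})\psi(m_i)\mid m_{<i}\}$, so
\[
\E\Bigl(\sum_{i'\ge i}c_{i'}^2\Bigm|m_{<i}\Bigr)\le\operatorname{Var}\{\phi(m)\mid m_{<i}\}\le1/4.
\]
Bound $(\sum c_i^2)^k$ by $k!$ times the sum over nondecreasing $k$-tuples of indices, and condition successively from the last index. This gives $\E(\sum c_i^2)^k\le k!\,4^{-k}$, and \eqref{eq:jn} follows.

\subsection{The divergence bound}

\begin{proposition}\label{prop:kl}
Let an $\eps$-LDP protocol contact at most $N$ users, of whom at most $N/K$ belong to a designated arm. Let the other arms have laws that are functions of $m$ and lie within $2\gamma$ of $P_*$. Write $\Pp_{m,S}$ for the law of the transcript when the designated arm is $P_{m,S,0}$. Write $\overline\Pp_{m,S}$ for its law under $P_{m,S,\theta}$, averaged over random signs. Put $\kappa=N\eps^2\gamma^2$ and $\rho=(1+\kappa)/d$. If $\rho\le e^{-2}$, $s\le d/2$ and $Ks^2\ge\kappa\log(1/\rho)$, then
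\[
\E_{m,S}\KL(\Pp_{m,S}\,\|\,\overline\Pp_{m,S})\le Cs\rho.
\]
\end{proposition}

\begin{proof}
Number the users of each arm in order of first contact, so that the pool is finite. Let $Z$ be the transcript. The index $t\le N/K$ runs over users of the designated arm.

\emph{Step 1: symmetrization.} Fix $(m,S)$. By Lemma~\ref{lem:lr}, the likelihood ratio of $\theta$ against $0$ is $\prod_t\{1+u_t(\theta)\}$, where $u_t$ is linear and $|u_t|\le1/2$. Put $\Lambda_\pm=\E_\theta\prod_t\{1\pm u_t(\theta)\}$. Both are likelihood ratios of mixtures, so $\E\log\Lambda_-\le0$ under $\Pp_{m,S}$. By the Cauchy--Schwarz inequality,
\[
\Lambda_+\Lambda_-\ge\Bigl[\E_\theta\prod_t\{1-u_t(\theta)^2\}^{1/2}\Bigr]^2\ge\Bigl[\E_\theta e^{-\sum_tu_t(\theta)^2}\Bigr]^2.
\]
Define the signs $\zeta_i=\theta_i\chi(m_i)$, the vectors $b_i=(2\eps\gamma/s)(c_i(\phi_t))_t$, and $W=\sum_{i\in S}\zeta_ib_i$. Then $\sum_tu_t^2\le\|W\|^2$, and therefore
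\begin{equation}\label{eq:sym}
\KL(\Pp_{m,S}\,\|\,\overline\Pp_{m,S})=-\E\log\Lambda_+\le-2\,\E\log\E_\theta e^{-\|W\|^2}.
\end{equation}

\emph{Step 2: balancing the signs.} Fix $(m,S,Z)$. Under the prior, the $\zeta_i$ are independent with means $\chi(m_i)/2$. Define another law $\pi$ by drawing them in increasing order of $i$, with the prior probability of $\zeta_i$ reweighted by $e^{-2a_i\zeta_i}$, where
\[
a_i=\Bigl\langle b_i,\sum_{i'\in S,\ i'<i}\zeta_{i'}b_{i'}\Bigr\rangle.
\]
With $y_i=\tanh(2a_i)$, the normalizing constant is $R_i=\cosh(2a_i)\{1-\chi(m_i)y_i/2\}$. We have $\log\cosh(2a_i)\ge y_i^2/2$, and $-\log(1-v)\le v+v^2$ for $|v|\le1/2$. So $-\log R_i\le\chi(m_i)y_i/2-y_i^2/4$.

Since $\|W\|^2=\sum_i(\|b_i\|^2+2a_i\zeta_i)$, changing measure gives $\E_\theta e^{-\|W\|^2}=\E_\pi\prod_iR_ie^{-\|b_i\|^2}$. By Jensen's inequality,
\begin{equation}\label{eq:balance}
-\log\E_\theta e^{-\|W\|^2}\le\sum_{i\in S}\E_\pi\bigl\{\|b_i\|^2+\chi(m_i)y_i/2-y_i^2/4\bigr\}.
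\end{equation}
Realize $\pi$ with auxiliary uniform variables independent of everything else. For fixed $S$, the variable $y_i$ is then a function of $Z$, $m_{<i}$ and the auxiliary variables. It remains to show that $\chi(m_i)$ is hard to predict even when $i\in S$.

\emph{Step 3: removing one index.} Fix $S'\subset[d]$ of size $s-1$. Give each user of the designated arm an independent fair color, red or blue, which the protocol does not see. Define a law $\Qq$ of $(m,\text{colors},Z)$ as follows. The string $m$ is uniform, blue users have law $P_*$, and red users have law
\[
P_*+\frac{2\gamma}s\sum_{i'\in S'}(V_{i'}-V_*).
\]
For $i\notin S'$, obtain $\Qq_i$ by changing the blue law to $P_*+(2\gamma/s)(V_i-V_*)$. All these are probability laws within $2\gamma$ of $P_*$. Averaging over colors shows that, under $\Qq_i$, the transcript given $m$ has law $\Pp_{m,S'\cup\{i\}}$.

Let $\mathcal G_i$ be generated by $Z$, the colors and $m_{<i}$. By Lemma~\ref{lem:lr}, the density $\Lambda_i=d\Qq_i/d\Qq$ is a product over blue users. It is positive and $\mathcal G_i$-measurable, because $V_i$ depends only on $m_{<i}$. Hence
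\[
f_i:=\E_\Qq\{\chi(m_i)\mid\mathcal G_i\}=\E_{\Qq_i}\{\chi(m_i)\mid\mathcal G_i\}.
\]
Put $g_i=(K/N)\sum_tc_i(\phi_t)^2$ and $J_i=(f_i^2+g_i)/2\in[0,1]$. We have $\|b_i\|^2=4\kappa g_i/(Ks^2)\le2g_i$ and $f_iy_i/2-y_i^2/4\le f_i^2/4$. A uniform $S$ with a uniform element $i$ can be generated by drawing $S'$ uniformly and then $i\notin S'$ uniformly. So \eqref{eq:sym} and \eqref{eq:balance} give
\begin{equation}\label{eq:avg}
\E_{m,S}\KL(\Pp_{m,S}\,\|\,\overline\Pp_{m,S})\le8s\,\E_{S'}\,\E_{i\notin S'}\,\E_\Qq(\Lambda_iJ_i).
\end{equation}

\emph{Step 4: the information budget.} The law $\Qq$ does not depend on $i$. Let $\Qq_*$ be the corresponding law when every user of every arm has law $P_*$. Under $\Qq_*$, the string $m$ is independent of the colors and of $Z$. Lemma~\ref{lem:lr} with $p=2$, applied given $m$ and the colors, yields $\KL(\Qq\,\|\,\Qq_*)\le128\kappa$.

This also bounds the mutual information under $\Qq$ between $m$ and $(Z,\text{colors})$. The chain rule and Pinsker's inequality give $\sum_i\E_\Qq f_i^2\le256\kappa$. For each $t$, the entropy inequality and \eqref{eq:jn} give $2\E_\Qq\sum_ic_i(\phi_t)^2\le128\kappa+\log2$. At least $d/2$ indices lie outside $S'$, so $\E_i\E_\Qq J_i\le C\rho$.

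Finally take $p=\log(1/\rho)\ge2$. Lemma~\ref{lem:lr} gives $\E_\Qq\Lambda_i^p\le\exp\{32p^2\kappa/(Ks^2)\}\le e^{32p}$. By H\"older's inequality and $J_i\le1$,
\[
\E_i\E_\Qq(\Lambda_iJ_i)\le e^{32}(C\rho)^{1-1/p}\le C'\rho.
\]
Substitute this into \eqref{eq:avg}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:finish}

Let a correct protocol use at most $n$ users on average on every instance. Put $N=30n$ and $\kappa=N\eps^2\gamma^2$. Let $A_j$ be the event that the protocol uses at most $N$ users, uses at most $N/K$ from arm $j$, and does not return $j$. Under any prior on instances, Markov's inequality gives
\begin{equation}\label{eq:Aj}
\frac1K\sum_j\Pp(A_j)\ge1-\frac12-\frac2{30}=\frac25+\frac1{30}.
\end{equation}
Having chosen $j$, we stop the protocol before it exceeds either limit. This preserves privacy and the event $A_j$. By data processing, for any event $A$ and $\delta\le1/4$,
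\begin{equation}\label{eq:test}
\Pp(A)\ge2/5\ \text{ and }\ \Pp'(A)\le6\delta/5\quad\Longrightarrow\quad\KL(\Pp\,\|\,\Pp')\ge c\lambda.
\end{equation}

First let all arms equal $P_*$, and choose $j$ by \eqref{eq:Aj}. Changing arm $j$ to $P_*+6\Delta(e_+-e_-)$ makes it the only $\Delta$-optimal arm. Lemma~\ref{lem:lr}, applied with $p=2$ and the roles of the two laws exchanged, bounds the divergence by $C\kappa/K$. Thus
\begin{equation}\label{eq:basic}
\kappa\ge cK\lambda,
\end{equation}
and in particular $1+\kappa\le C\kappa$. This settles $L<3$. For $L\ge3$ put $\rho=(1+\kappa)/d$. If $\rho$ exceeds a small absolute constant $\rho_0$, then $\kappa\ge cL$ and we are done. Otherwise take
\[
s=\Bigl\lceil\max\bigl\{C_2\lambda,\ \sqrt{\kappa\log(1/\rho)/K}\bigr\}\Bigr\rceil.
\]
Here $C_2$ is large enough that a pair is good with probability at least $29/30$, and that $e^{-cs}\le\delta/5$ in \eqref{eq:sep}. By \eqref{eq:basic}, $s\le Cd\rho\log(1/\rho)$, which is at most $d/2$ for small $\rho_0$.

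Draw $m$ and independent sets $S_1,\ldots,S_K$. Give arm $j$ the law $P_{m,S_j,0}$ if $(m,S_j)$ is good, and $P_*$ otherwise. Every arm then has $Q_j(\tau+\Delta)\le m$. By \eqref{eq:Aj}, for some $j$ the event $A=A_j\cap\{(m,S_j)\text{ is good}\}$ has probability at least $2/5$.

In the alternative, whenever $(m,S_j)$ is good, change arm $j$ to $P_{m,S_j,\theta}$ with random signs. By \eqref{eq:sep} it is then the only $\Delta$-optimal arm, except with probability $\delta/5$. So $A$ has probability at most $6\delta/5$ under the alternative.

Compare the two joint laws of $(m,S_1,\ldots,S_K,Z)$. Given the other arms' sets, their divergence is the expectation in Proposition~\ref{prop:kl} restricted to good pairs. Since the integrand is nonnegative, \eqref{eq:test} yields
\[
c\lambda\le Cs\rho\le C\rho(C_2\lambda+1)+C\rho\sqrt{\kappa\log(1/\rho)/K}.
\]
For small $\rho_0$ the first term is absorbed on the left. Using $\kappa\le\rho L$, we obtain $\rho^3\log(1/\rho)\ge cK\lambda^2/L\ge c\xi$. This implies $\rho^2\ge c\xi$, and so $\log(1/\rho)\le C\log(e/\xi)$. Hence
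\[
\kappa\ge c\rho L\ge cL\{\xi/\log(e/\xi)\}^{1/3}.
\]
Together with \eqref{eq:basic}, this completes the proof. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:thr}}

In view of \eqref{eq:basic}, it suffices to show $\kappa\ge cL$ for large $L$. Draw $y$ uniformly from $\{1,\ldots,B-3\}$. Give every arm the masses $\tau-2\Delta$, $4\Delta$ and $1-\tau-2\Delta$ at $0$, $y$ and $B-1$. Choose $j$ by \eqref{eq:Aj}. In the alternative, move the middle atom of arm $j$ to $y+1$, which makes $j$ the only $\Delta$-optimal arm.

Only questions with threshold $y$ are affected. If there are $fN$ of them, the chain rule bounds the divergence by $C\kappa\,\E f$. Now consider the reference law in which all middle atoms are moved to $0$. There the transcript is independent of $y$, so $f^2$ has mean at most $1/(B-3)$. Lemma~\ref{lem:lr} and the Cauchy--Schwarz inequality give $\E f\le e^{C\kappa}(B-3)^{-1/2}$. By \eqref{eq:test}, $\kappa e^{C\kappa}\ge c\sqrt{B-3}$, and so $\kappa\ge cL$. \qed

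\section{Proofs for the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:ab}]
In epoch $i\ge1$ put $\omega=2^{-i}$. A user of arm 1 replaces $X$ by $2B$ with probability $\omega$, and by $2X+1$ otherwise. A user of arm 2 replaces $X$ by $-1$ with probability $\omega$, and by $2X$ otherwise. These values fit in $L+2$ bits. Run the selection protocol on new users at level $(1-\omega)\tau+\omega/2$, with tolerance $\omega/2$ and error $\alpha/(2i^2)$. Reject if it returns arm 2.

Arm 2 is approximately optimal in this problem only if $2Q_2(\tau)\ge2Q_1(\tau)+1$, which fails under $H_0$. A union bound over epochs gives level $\alpha$.

If $\omega'=\omega/(1-\omega)\le\Delta$, arm 1 is approximately optimal only if $2Q_1(\tau+\omega')+1\ge2Q_2(\tau-\omega')$. This fails under gap $\Delta$. So every epoch from $\lceil\log_2(2/\Delta)\rceil$ onward rejects with probability at least $7/8$. Epoch $i$ uses on average at most $C4^i\eps^{-2}\Psi_+(2,\log(2i^2/\alpha),L)$ users. The function $\Psi_+$ is increasing in $\lambda$ and $\Psi_+/\lambda$ is nonincreasing. Summing gives the upper bound.

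For the converse, repeat Section~\ref{app:finish} with $K=2$, $\delta=\alpha$ and designated arm 1. Replace $A_j$ by the event of rejection within $N/2$ users. This event has probability at least $14/15$ under gap $\Delta$. To obtain \eqref{eq:basic}, fix arm 2 at $P_*+6\Delta(e_+-e_-)$. For the remaining term, obtain arm 2 from $P_*$ by moving mass $6\Delta$ from $0$ to the successor of $m$. In both cases the original pair has gap $\Delta$. The changed pair satisfies $H_0$, outside the exceptional event in \eqref{eq:sep}. So \eqref{eq:test} applies as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Divide $[0,1]$ into $B$ equal cells, where $B$ is the least power of two above $2M/\Delta$. Each cell has mass at most $\Delta/2$. Let arm $k$ be $(\Delta/2)$-optimal for the cell index, and let $y$ be the right end of its $(\tau+\Delta/2)$-quantile cell. Then $F_k(y)<\tau+\Delta$, and $F_j(y)\ge\tau-\Delta/2$ for all $j$. So $k$ is $\Delta$-optimal, which gives the upper bound.

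For the lower bound, use the instances of Section~\ref{app:finish} with $\lfloor\frac12\log_2(1/\Delta)\rfloor$ bits, so that $16^d\le1/\Delta$. Spread the two extreme points over the outer thirds of $[0,1]$. Spread the $4^d$ middle points, in order, over equal parts of the middle third. Use symmetric triangular densities, and then mix with the uniform law at weight $\Delta/2$. The middle points have total mass at most $\gamma$. The resulting densities are therefore positive, with supremum and Lipschitz constant $O(1+\gamma16^d)=O(1)$.

Users can apply this fixed randomization themselves, so a protocol for $\mathcal F_M$ gives one for the discrete instances. At the separating boundary, each distribution function changes by at most $\Delta/2$. The margins in Section~\ref{app:finish} are at least $2\Delta$, so the changed arm remains the only $\Delta$-optimal one and that proof applies. Finally, changing $L$ by a constant factor changes $\Psi_\pm$ by a constant factor.
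\end{proof}

\end{document}
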